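# On the size of rank-one convexifications for sparse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-one convexification of Atamtürk and Gómez is a hierarchy of semidefinite relaxations for least squares regression with $p$ predictors, at most $k$ of which may be used. Level $r$ has one matrix inequality for every set of at most $r$ predictors. We ask whether auxiliary variables can deliver the same strength with a much smaller system. We prove that every semidefinite relaxation implying level $r$ has at least $\binom pr/(p+1)^3-3$ matrix entries. Hence each level has optimal size up to a polynomial factor whose degree does not depend on $r$. Moreover, a relaxation that recovers any fixed positive fraction of the bound of the last level has at least $\binom pk/(p+1)^3-2$ entries, which is within a polynomial factor of enumerating all supports. Almost the same bound holds for standardized data. The results also determine, up to polynomial factors, the smallest semidefinite descriptions of the factor-width cones. In contrast, when $k$ and $r$ are both small, a system of size $(k+r)^{O(\min\{k,r\})}p^2\log p$ recovers a fraction $1/p$ of the level-$r$ bound.

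## 1. Introduction

For data $X\in\mathbb R^{n\times p}$, $y\in\mathbb R^n$ and an integer $1\le k<p$, the best subset selection problem is

$$\nu^*(X,y)=\min\big\{\|y-X\beta\|^2:\ \|\beta\|_0\le k\big\}.\tag{1}$$

Semidefinite relaxations of (1) introduce a symmetric matrix $B$ in place of $\beta\beta^\top$ and minimize the affine function

$$L_{X,y}(\beta,B)=y^\top y-2y^\top X\beta+\langle X^\top X,B\rangle .$$

In the optimal perspective relaxation [6], and in recent proposals such as [5, 12], the data enter only through this objective.

### The rank-one hierarchy

Atamtürk and Gómez [2] describe the convex hull of a rank-one quadratic with indicator variables. From it they derive the relaxations $\mathtt{sdp}_r$, $r=1,\dots,p$, which can be written as

$$
\begin{aligned}
\nu_r(X,y)=\inf\ \ & L_{X,y}(\beta,B)\\
\text{s.t.}\ \ & \textstyle\sum_{j}z_j\le k, && \text{(2a)}\\
& \begin{pmatrix}\sum_{j\in T}z_j&\beta_T^\top\\ \beta_T&B_T\end{pmatrix}\succeq0\quad\text{for } 1\le|T|\le r, && \text{(2b)}\\
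& \begin{pmatrix}1&\beta^\top\\ \beta&B\end{pmatrix}\succeq0,\qquad z\in[0,1]^p. && \text{(2c)}
\end{aligned}
$$

We have $0\le\nu_1\le\dots\le\nu_p\le\nu^*$. The first level is the optimal perspective relaxation. The last level is set aside in [2] because it has exponentially many constraints.

A count of constraints does not show that a relaxation has to be large. The clique inequalities of a graph may be exponentially many, yet one small semidefinite system, that of the theta body, implies all of them [11]. The inequalities (2b) invite the same hope, as each of them merely says that a linear form vanishes when none of its variables is selected. *Is there a small relaxation that is as strong as $\mathtt{sdp}_r$?*

### Lower bounds for semidefinite formulations

Lee, Raghavendra and Steurer [15] proved the first superpolynomial lower bounds on general semidefinite formulations of explicit polytopes. Bounds of the form $\exp(\Omega(N/\log^2N))$ [14] and $\exp(\Omega(N))$ [16, 17] are now known for combinatorial problems on $N$ variables or vertices. These results determine the logarithm of the size at best up to a constant factor. They also concern exact or constant-factor formulations of the underlying problem, whereas we ask only for the strength of one relaxation.

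Among nonpolyhedral sets, Averkov [3] finds the smallest block order for cones of sums of squares, and Song and Parrilo [20] bound the number of small blocks needed to approximate the semidefinite cone. For a fixed quadratic with indicators, Wei et al. [21] reduce the description of the convex hull to that of a polytope. We know of no earlier lower bound for relaxations that imply (2b).

### Our contributions

We measure a system by the number of entries on or above the diagonals of its matrix inequalities. Table 1 summarizes the results. In its first three rows the two bounds differ by a factor polynomial in $p$, of degree independent of $k$ and $r$. Thus they fix the constant in the exponent as well.

| Requirement on the relaxation | Necessary size | Sufficient size |
|---|---|---|
| Implies (2b)–(2c), $r\le p/2$ | $\binom pr/(p+1)^3-3$ | $O\big(r^3\binom pr+p^2\big)$ |
| Implies (2b)–(2c), $r=p$ | $\Omega(2^p/p^{3.5})$ | $O(p^22^p)$ |
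| Bound at least $\varepsilon\nu_p$, any $\varepsilon\in(0,1]$ | $\binom pk/(p+1)^3-2$ | $\binom{k+2}2\binom pk$ |
| Bound at least $\nu_r/p$, $k+r\le p$ | $\binom{k+r}r/(k+r+1)^3-2$ | $(k+r)^{O(\min\{k,r\})}p^2\log p$ |

*Table 1. The first two rows concern the lifted set without a cardinality constraint. The last two concern problem (1) for a given $k$.*

The third row shows that the rank-one inequalities alone are essentially as costly as the exact problem. A relaxation below that size has an infinite approximation ratio on a family of instances that $\mathtt{sdp}_p$ solves exactly.

The proof does not use sum-of-squares degree bounds. We differentiate a dual certificate at one point on each of many supports, and then compare ranks. Differentiating a semialgebraic certificate at a generic point is an idea from Scheiderer's proof that some convex sets have no semidefinite description [19]. To combine the derivatives we use results on almost invariant subspaces due to Kazhdan and Polishchuk [13] and Polishchuk and Ryan [18].

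### Outline

In §2 we define the model and the hard instances. In §3 we give two algebraic tools, and in §4 we prove the lower bounds. In §5 we construct the relaxation in the last row of Table 1. We conclude in §6.

### Notation

Let $[p]=\{1,\dots,p\}$ and $\Omega_{p,k}=\{\beta\in\mathbb R^p:\|\beta\|_0\le k\}$. We write $z(T)=\sum_{j\in T}z_j$, and $\beta_T$, $B_T$ for the subvector and the principal submatrix on $T$. The vector of ones is $e$, the unit vectors are $e_j$, and $\circ$ is the entrywise product. Matrix norms are Frobenius norms.

## 2. Relaxations and certificates

In this section we define the relaxations under study, derive their dual certificates, and introduce the instances used in the lower bounds.

### 2.1. The model

A *semidefinite system* consists of finitely many linear equations and matrix inequalities $M_b\succeq0$. Each $M_b$ is a symmetric matrix of order $N_b$ that depends affinely on the variables. The *size* of the system is $\sum_b\binom{N_b+1}2$. Thus a linear inequality counts as one, while equations and variables are free.

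A *relaxation for $(p,k)$* is a semidefinite system $R$ in $(\beta,B)$ and auxiliary variables $v$, such that for each $\beta\in\Omega_{p,k}$ some point $(\beta,\beta\beta^\top,v)$ is feasible. Its bound $\nu_R(X,y)$ is the infimum of $L_{X,y}$ over the feasible set.

**Example 1 (enumeration).** Require the matrix in (2c) to be a sum of positive semidefinite matrices, one for each $k$-set $K$, supported on $\{0\}\cup K$. Here $0$ indexes the first row and column. This relaxation has size $\binom{k+2}2\binom pk$.

It is also exact. Indeed, write the matrix as a sum of terms $(u_0,u)(u_0,u)^\top$ with $u\in\Omega_{p,k}$. Then
$$L_{X,y}=\sum\|u_0y-Xu\|^2\ge\sum u_0^2\,\nu^*=\nu^*.$$

### 2.2. Certificates

We use two standard facts [7, Chapters 6 and 7]. First, a semialgebraic family of nonempty sets has a semialgebraic selection. Second, a semialgebraic map on an open subset of $\mathbb R^k$ is differentiable outside a set of measure zero.

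Let $\Omega$ be a semialgebraic set and let $W_b:\Omega\to\mathbb R^{N_b\times N_b}$ be finitely many semialgebraic maps. We call the set of functions

$$\mathcal C=\Big\{\beta\mapsto\sum_b\|Y_bW_b(\beta)\|^2:\ Y_b\in\mathbb R^{N_b\times N_b}\Big\}$$

a *certificate cone* on $\Omega$ of size $\sum_b\binom{N_b+1}2$. Composing with a semialgebraic map into $\Omega$ gives a certificate cone of the same size. The next lemma is a form of the factorization theorem of [9].

**Lemma 1.** *Let $R$ be a relaxation for $(p,k)$ of size $D$. There is a certificate cone on $\Omega_{p,k}$ of size $D+1$ that contains $\|y-X\beta\|^2-\nu$ for all data $(X,y)$ and all real $\nu\le\nu_R(X,y)$.*

*Proof.* Let $\xi_0$ be a relative interior point of the feasible set. Every feasible $\xi$ occurs with positive weight in a convex combination of feasible points equal to $\xi_0$. Hence $\ker M_b(\xi_0)\subseteq\ker M_b(\xi)$, and this inclusion extends to the affine hull of the feasible set.

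On that affine hull we may therefore compress each $M_b$ to the range of $M_b(\xi_0)$, and the compressed system is strictly feasible. If $\nu_R$ is finite, conic duality gives $Z_b\succeq0$ with $L_{X,y}-\nu_R=\sum_b\langle Z_b,M_b\rangle$ on the feasible set.

Choose a semialgebraic $v(\beta)$ such that $(\beta,\beta\beta^\top,v(\beta))$ is feasible. Put $W_b(\beta)=M_b(\beta,\beta\beta^\top,v(\beta))^{1/2}$, and add the scalar block $W_0=1$. These maps do not depend on the data. The required representation is given by $Y_b=Z_b^{1/2}$ and $Y_0=(\nu_R-\nu)^{1/2}$. ∎

**Lemma 2.** *For a certificate cone $\mathcal C$ on $\Omega$ there are a finite set $\Omega_0\subseteq\Omega$ and a constant $C$ such that every $f\in\mathcal C$ has a representation with*
$$\sum_b\|Y_b\|^2\le C\sum_{\beta\in\Omega_0}f(\beta).$$
*In particular, $\mathcal C$ is closed under pointwise limits of sequences.*

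*Proof.* Let $\Pi_b$ be the orthogonal projection onto the span of the columns of all $W_b(\beta)$, $\beta\in\Omega$. Finitely many points suffice to generate these spans. So for some $\Omega_0$ and $C$ we have $C\sum_{\beta\in\Omega_0}W_b(\beta)W_b(\beta)^\top\succeq\Pi_b$ for all $b$. Replacing $Y_b$ by $Y_b\Pi_b$ does not change $f$ and gives the bound. The last claim follows by taking a convergent subsequence of the matrices $Y_b$. ∎

### 2.3. Hard instances

Call $(a,x)$ an *$(r,k)$-pair* if the vectors $a$ and $x$ have disjoint supports, of cardinalities $r$ and $k$ respectively. Define

$$f_{a,x}(\beta)=(a^\top\beta-1)^2+\sum_{j:\,x_j\ne0}(\beta_j/x_j-1)^2.\tag{3}$$

This is a least squares loss with $k+1$ observations, which involve pairwise disjoint sets of predictors.

**Lemma 3.** *For the data (3) we have $\nu_r=\nu^*=1$. Appending observations does not decrease $\nu_r$.*

*Proof.* Let $g$ be supported on a set $T$ with $|T|\le r$. Evaluating the quadratic form in (2b) at $(-1,g_T)$ gives
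$$g^\top Bg-2g^\top\beta+1\ge1-z(T).$$
Summing over the $k+1$ observations yields $L_{X,y}\ge k+1-z([p])\ge1$. On the other hand, $f_{a,x}(x)=1$. Any further observation contributes a nonnegative term by (2c). ∎

## 3. Algebraic tools

In §3.1 we construct many $(r,k)$-pairs in which every $a$ is orthogonal to every $x$. In §3.2 we show that a matrix that almost commutes with certain sign matrices is close to block diagonal. Throughout, $m=k+r$ and $E_U=\{h\in\mathbb R^m:h_U=0\}$.

### 3.1. An orthogonal family

**Proposition 1.** *There are a family $\mathcal F$ of $r$-subsets of $[m]$ with $|\mathcal F|\ge\binom mr/m$, and vectors $a^T,x^T\in\mathbb R^m$ indexed by $T\in\mathcal F$, such that:*

*(i) $a^T$ has support $T$, and $x^T$ has support $[m]\setminus T$;*

*(ii) $\langle a^T,x^U\rangle=0$ for all $T,U\in\mathcal F$;*

*(iii) for each $U\in\mathcal F$ and $j\in[m]$ there is $h^{U,j}\in E_U$ with $\langle a^T,h^{U,j}\rangle=a^T_j-a^U_j$ for all $T\in\mathcal F$.*

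*Proof.* As in the codes of Graham and Sloane [10], let $\mathcal F$ consist of the $r$-sets with $\sum_{j\in T}j\equiv\sigma\pmod m$, where $\sigma$ is the most frequent residue. Put

$$\theta_j=\frac{\pi(j-1/2)}m\in(0,\pi),\qquad t_j=-\cot\theta_j,\qquad\varphi=\frac{\pi(\sigma-r/2)}m .$$

The $t_j$ are distinct, and $\theta(T)-\varphi\in\pi\mathbb Z$ for $T\in\mathcal F$.

For a real polynomial $g$, let $\hat g=(g(t_1),\dots,g(t_m))$ and $\ell(g)=\operatorname{Im}\big(\exp(-\mathrm i\varphi)\,g(\mathrm i)\big)$. Let $g_S(t)=\prod_{j\in S}(t-t_j)$. Since $\mathrm i-t_j=\exp(\mathrm i\theta_j)/\sin\theta_j$,

$$\ell(g_S)=\frac{\sin(\theta(S)-\varphi)}{\prod_{j\in S}\sin\theta_j}.$$

Thus $\ell(g_T)=0$ and $\ell(g_{T\setminus j})\ne0$ whenever $j\in T\in\mathcal F$. Define

$$x^T=\hat g_T,\qquad a^T_j=\frac{\ell(g_{T\setminus j})}{g_{T\setminus j}(t_j)}\ \text{ for }j\in T,\qquad a^T_j=0\ \text{ for }j\notin T.$$

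Then (i) holds. Moreover,

$$\langle a^T,\hat g\rangle=\ell(g)\qquad\text{for all }T\in\mathcal F\text{ and }\deg g\le r,\tag{4}$$

because both sides agree on the basis formed by $g_T$ and the $g_{T\setminus j}$, $j\in T$. Taking $g=g_U$ gives (ii).

For (iii), take $h^{U,j}=e_j$ if $j\notin U$. If $j\in U$, take $h^{U,j}=e_j-\hat g$ with $g=g_{U\setminus j}/g_{U\setminus j}(t_j)$. This vector vanishes on $U$, and (4) gives $\langle a^T,\hat g\rangle=\ell(g)=a^U_j$. ∎

### 3.2. Almost commuting matrices

Let $\mathcal F$ be a family of distinct subsets of $[m]$, and let $H=\bigoplus_{T\in\mathcal F}H_T$ with $H_T=\mathbb R^N$. Let $S_j$ act on $H_T$ as $-I$ if $j\in T$, and as $I$ otherwise.

The following proposition combines the submodular minimization argument of [18, Theorem 3.1] with the passage from operators to graphs in [13, Lemma 2.1]. We include the proof to obtain the constant that we need.

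**Proposition 2.** *Let $F:H\to H$ be linear with $\operatorname{rank}(S_jFS_j-F)\le N$ for all $j\in[m]$. Then $\operatorname{rank}(F-\Delta)\le mN$ for some block diagonal $\Delta$.*

*Proof.* For $A\subseteq[m]$ put $S_A=\prod_{j\in A}S_j$, and let $\Gamma_A\subseteq H\oplus H$ be the graph of $S_AFS_A$. Write $\Gamma=\Gamma_\emptyset$. For subspaces of $H\oplus H$ define

$$\rho(V,V')=\dim(V+V')-\dim(V\cap V'),\qquad\Phi(V)=2^{-m}\sum_A\rho(V,\Gamma_A).$$

By telescoping, $\rho(\Gamma,\Gamma_A)=2\operatorname{rank}(S_AFS_A-F)\le2|A|N$. Hence $\Phi(\Gamma)\le mN$.

The function $\rho(V,\Gamma_A)=2\dim(V+\Gamma_A)-\dim V-\dim\Gamma_A$ is submodular in $V$. Therefore
$$\Phi(V+V')+\Phi(V\cap V')\le\Phi(V)+\Phi(V').$$
So the sum of two minimizers of $\Phi$ is a minimizer, and there is a unique largest minimizer $V$. The maps $S_A\oplus S_A$ permute the graphs transitively and preserve $\Phi$. Consequently they preserve $V$, and

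$$\rho(V,\Gamma)=\Phi(V)\le mN.$$

The joint eigenspaces of these maps are the spaces $H_T\oplus H_T$. Hence $V=\bigoplus_TV_T$ with $V_T\subseteq H_T\oplus H_T$. Write $V_T=V_T^0\oplus V_T^1$, where $V_T^0=V_T\cap(0\oplus H_T)$. Then $V_T^1$ lies in the graph of some linear map $\Delta_T:H_T\to H_T$. Let $V^0$, $V^1$ and $\Delta$ be the direct sums over $T$.

Put $s=\dim(V\cap\Gamma)$. Since $V^0\cap\Gamma=0$, we have $\dim V^0\le\dim V-s$. Thus $\dim(V^1\cap\Gamma)\ge s-\dim V^0\ge2s-\dim V$. As $V^1$ lies in the graph of $\Delta$,

$$\operatorname{rank}(F-\Delta)\le\dim\Gamma-\dim(V^1\cap\Gamma)\le\dim\Gamma+\dim V-2s=\rho(V,\Gamma).\qquad∎$$

## 4. Lower bounds

We first bound the size of a certificate cone that handles the instances (3). We then apply the bound to relaxations of (1) and to the associated convex sets.

### 4.1. Certificate cones

The idea is as follows. After rescaling, the first observation of instance $T$ can be fitted by a small move away from $x^U$ within $E_U$, unless $U=T$. A small certificate would have to allow such a move for some $U=T$ as well, and would then certify too little.

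**Proposition 3.** *Let $k,r\ge1$ and $m=k+r$. Let $\mathcal C$ be a certificate cone on $\Omega_{m,k}$ of size $D$, and let $\psi:\mathbb R^m\to\mathbb R$ be continuous with $\psi(0)<0$. If $f_{a,x}+\psi\in\mathcal C$ for every $(r,k)$-pair $(a,x)$ in $\mathbb R^m$, then*
$$D\ge\binom mr\Big/(m+1)^3-1.$$

*Proof.* Take the family of Proposition 1. Note that $E_U\subseteq\Omega_{m,k}$ for $U\in\mathcal F$.

*Step 1: generic base points.* For $U\in\mathcal F$, the linear map $d\mapsto d\circ x^U$ sends $\mathbb R^m$ onto $E_U$. Hence, for almost every $d$, each restriction $W_b|_{E_U}$ is differentiable at $d\circ x^U$. Choose such a $d>0$, small enough that $\psi(d\circ x^U)<0$ for all $U$.

Replace $x^U$ by $d\circ x^U$, each entry $a^T_j$ by $a^T_j/d_j$, and $h^{U,j}$ by $d\circ h^{U,j}/d_j$. Properties (i)–(iii) are preserved. Let $W'_{b,U}:E_U\to\mathbb R^{N_b\times N_b}$ be the derivative of $W_b|_{E_U}$ at $x^U$. Define

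$$c(T,U)=\psi(x^U)+\sum_{j\notin T}\big(x^U_j/x^T_j-1\big)^2 .$$

Each row of $c$ is a linear combination of the functions $1$, $\psi(x^U)$, $x^U_j$ and $(x^U_j)^2$ of $U$. Thus

$$\operatorname{rank}c\le2m+2,\qquad c(T,T)<0\ \text{ for all }T.\tag{5}$$

*Step 2: linearization.* For $0<\delta\le1$, let the matrices $Y_{b,T,\delta}$ represent $f_{a^T/\delta,\,x^T}+\psi$. At any fixed point this function is $O(\delta^{-2})$. By Lemma 2 we may therefore assume $\|Y_{b,T,\delta}\|=O(1/\delta)$. For $h\in E_U$, property (ii) gives

$$\lim_{\delta\to0}\sum_b\big\|Y_{b,T,\delta}W_b(x^U+\delta h)\big\|^2=(\langle a^T,h\rangle-1)^2+c(T,U).\tag{6}$$

The case $h=0$ shows that $Y_{b,T,\delta}W_b(x^U)$ stays bounded. Pass to a sequence $\delta\to0$ along which, for all $b$, $T$ and $U$,

$$\delta\,Y_{b,T,\delta}\to Y_{b,T},\qquad Y_{b,T,\delta}W_b(x^U)\to G_b(T,U).$$

The matrix $G_b$ with blocks $G_b(T,U)$ is a limit of matrices of rank at most $N_b$. So $\operatorname{rank}G_b\le N_b$.

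Substitute $W_b(x^U+\delta h)=W_b(x^U)+\delta W'_{b,U}(h)+o(\delta)$ in (6). The remainder disappears because $\|Y_{b,T,\delta}\|=O(1/\delta)$, and we obtain

$$\sum_b\big\|G_b(T,U)+Y_{b,T}W'_{b,U}(h)\big\|^2=(\langle a^T,h\rangle-1)^2+c(T,U)\qquad(h\in E_U).\tag{7}$$

*Step 3: the structure of the derivatives.* The terms of degree two in (7) give $\sum_b\|Y_{b,T}W'_{b,U}(h)\|^2=\langle a^T,h\rangle^2$. So the linear map $h\mapsto Y_{b,T}W'_{b,U}(h)$ vanishes whenever $\langle a^T,h\rangle$ does. Hence there are matrices $F_b(T,U)$ with

$$Y_{b,T}W'_{b,U}(h)=\langle a^T,h\rangle F_b(T,U)\qquad(h\in E_U).\tag{8}$$

For $T=U$ both sides vanish identically, and we set $F_b(T,T)=0$. For $T\ne U$ the set $T\setminus U$ is nonempty, so some $h\in E_U$ has $\langle a^T,h\rangle=1$. Then (7) yields

$$\sum_b\|G_b(T,U)+F_b(T,U)\|^2=c(T,U)\qquad(T\ne U).\tag{9}$$

Fix $b$ and $j$, and put $h=h^{U,j}$ in (8). By (iii),

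$$(a^T_j-a^U_j)\,F_b(T,U)=Y_{b,T}\,W'_{b,U}(h^{U,j}).$$

The right side is a matrix depending only on $T$ times a matrix depending only on $U$. Thus the block matrix on the left has rank at most $N_b$.

List the sets containing $j$ first, and partition $F_b=\begin{pmatrix}F^{11}&F^{10}\\F^{01}&F^{00}\end{pmatrix}$ accordingly. The block matrix on the left then has the form

$$\begin{pmatrix}*&\Lambda F^{10}\\-F^{01}\Lambda&0\end{pmatrix},$$

where $\Lambda$ is block diagonal with blocks $a^T_jI$. By (i), $\Lambda$ is invertible. Hence

$$\operatorname{rank}(S_jF_bS_j-F_b)=\operatorname{rank}F^{10}+\operatorname{rank}F^{01}\le N_b .$$

*Step 4: comparing ranks.* By Proposition 2 there is a block diagonal $\Delta_b$ such that $J_b=G_b+F_b-\Delta_b$ has rank at most $n_b=(m+1)N_b$. Factor its blocks as $J_b(T,U)=P_TQ_U$, with $P_T\in\mathbb R^{N_b\times n_b}$ and $Q_U\in\mathbb R^{n_b\times N_b}$. Then
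$$\|J_b(T,U)\|^2=\langle P_T^\top P_T,\;Q_UQ_U^\top\rangle .$$
So the scalar matrix with these entries has rank at most $\binom{n_b+1}2\le(m+1)^2\binom{N_b+1}2$.

Now consider the $\mathcal F\times\mathcal F$ matrix with entries
$$\sum_b\|J_b(T,U)\|^2-c(T,U).$$
It is diagonal by (9), and its diagonal entries are positive by (5). Its rank is therefore $|\mathcal F|$, and

$$\binom mr\Big/m\le|\mathcal F|\le(m+1)^2D+2m+2\le(m+1)^2(D+1).\qquad∎$$

### 4.2. Relaxations of best subset selection

**Theorem 1.** *Let $k,r\ge1$, $m=k+r\le p$ and $\varepsilon>0$. Let $R$ be a relaxation for $(p,k)$ with $\nu_R(X,y)\ge\varepsilon\nu_r(X,y)$ for all data. Then $R$ has size at least*
$$\binom mr\Big/(m+1)^3-2 .$$

*Proof.* Restrict the cone of Lemma 1 to vectors supported on $[m]$. By Lemma 3 it contains $f_{a,x}-\varepsilon$ for every $(r,k)$-pair in $\mathbb R^m$. Apply Proposition 3 with $\psi=-\varepsilon$. ∎

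The number $\varepsilon$ may depend on $p$, $k$, $r$ and $R$. It only has to be independent of the data.

The columns of the instances (3) have very different norms, whereas regression data are usually standardized first. We now show that this preprocessing does not help. Call $(X,y)$ *standardized* if $y$ and all columns of $X$ have mean zero and norm one.

**Theorem 2.** *Suppose that $k\ge2$ and that the hypothesis of Theorem 1 is imposed only on standardized data. Then $R$ has size at least $\binom{m-1}r/m^3-2$.*

*Proof.* Let $\mathcal C$ be the cone of Lemma 1 composed with the map
$$\iota:\Omega_{m-1,k-1}\to\Omega_{p,k},\qquad\iota(\beta)=(\beta,\,1-e^\top\beta,\,0,\dots,0).$$
Let $(a,x)$ be an $(r,k-1)$-pair in $\mathbb R^{m-1}$. Let $(X,y)$ be the data with loss $f_{a,x}(\beta_1,\dots,\beta_{m-1})+(\beta_m-1)^2$. These data are of the form (3) for an $(r,k)$-pair.

For large $t$, append one observation with response $(t^2-\|y\|^2)^{1/2}$ and predictors $(t^2-\|Xe_j\|^2)^{1/2}$, $j\in[p]$. The response vector and all columns now have norm $t$, and $\nu_r\ge1$ by Lemma 3.

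Let $Q$ be a matrix with $k+2$ orthonormal columns, all orthogonal to $e$. Multiplying the new data by $Q/t$ standardizes them and multiplies the objective by $t^{-2}$. Hence the new data satisfy $\nu_R\ge\varepsilon$, and their loss at $\iota(\beta)$, minus $\varepsilon$, belongs to $\mathcal C$.

All entries of the appended observation are $t+O(1/t)$, and the coordinates of $\iota(\beta)$ sum to one. So its residual at $\iota(\beta)$ tends to zero as $t\to\infty$. By Lemma 2,
$$f_{a,x}(\beta)+(e^\top\beta)^2-\varepsilon\in\mathcal C .$$
Apply Proposition 3 with $k-1$ in place of $k$ and $\psi(\beta)=(e^\top\beta)^2-\varepsilon$. ∎

**Remark 1.** The proof of Theorem 1 works on any neighborhood of the origin in $\Omega_{m,k}$, since $d$ can be taken arbitrarily small. The theorem therefore covers relaxations that are valid only for $\|\beta\|_\infty\le M$. It also holds when a fixed ridge term $\lambda\|\beta\|^2$ is added to (1): replace the data (3) by $(tX,ty)$, divide the objective by $t^2$, and let $t\to\infty$ using Lemma 2.

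### 4.3. Consequences

Since $\nu_{p-k}\le\nu_p\le\nu^*$, the case $r=p-k$ of Theorem 1 gives the following.

**Corollary 1.** *A relaxation for $(p,k)$ with $\nu_R\ge\varepsilon\nu_p$ for some $\varepsilon>0$ has size at least $\binom pk/(p+1)^3-2$. In particular, this holds for every relaxation of (1) with a finite approximation ratio.*

By Example 1, the bound is tight up to a factor $O(k^2p^3)$.

We next drop the cardinality constraint, as in the penalized form of (1). Let $\mathcal R_r$ be the set of $(z,\beta,B)$ satisfying (2b)–(2c), and let
$$\mathcal Q=\{(z,\beta,\beta\beta^\top):\ z\in\{0,1\}^p,\ \beta\circ(e-z)=0\}.$$

**Corollary 2.** *Let $1\le r<p$. A semidefinite system whose projection contains $\mathcal Q$ and is contained in $\mathcal R_r$ has size at least $\binom pr/(p+1)^3-3$. The smallest systems that project onto $\mathcal R_p$ and onto $\operatorname{cl\,conv}\mathcal Q$ both have size between $\Omega(2^p/p^{3.5})$ and $O(p^22^p)$.*

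*Proof.* Adding the inequality $z([p])\le p-r$ gives a relaxation for $(p,p-r)$ whose bound is at least $\nu_r$, so Theorem 1 applies. For the second claim take $r=\lfloor p/2\rfloor$. The upper bounds come from (2b)–(2c) and from the disjunctive description with one block for each support. ∎

Finally, let $\mathrm{FW}^p_k$ be the cone of matrices of factor width at most $k$ [4]. It is generated by the matrices $uu^\top$ with $u\in\Omega_{p,k}$, and its defining description has size $\binom{k+1}2\binom pk$.

**Corollary 3.** *For $2\le k<p$, every semidefinite system that projects onto $\mathrm{FW}^p_k$ has size at least $\frac k{p^4}\binom pk-2$.*

*Proof.* Require the matrix in (2c), for $p-1$ predictors, to lie in $\mathrm{FW}^p_k$. This is a relaxation for $(p-1,k-1)$. It is exact by the argument of Example 1, because a generator with nonzero first coordinate has at most $k-1$ other nonzero coordinates. Corollary 1 gives the bound $\binom{p-1}{k-1}/p^3-2$. ∎

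## 5. A smaller relaxation for low sparsity and level

The bound in Theorem 1 depends on $k+r$ and not on $p$. In this section we show that this reflects the problem. When $k$ and $r$ are small, predictors can be merged into a few groups before the rank-one constraints are imposed. The construction uses color coding [1] and the small support of extreme fractional matchings [8].

**Theorem 3.** *For all $1\le k<p$ and $1\le r\le p$ there is a relaxation $R$ for $(p,k)$ of size $(k+r)^{O(\min\{k,r\})}p^2\log p$ such that $\nu_R\ge\nu_r/p$ for all data.*

*Proof.* Put $s=r(r(k+1)+1)$ and $q=s^2$. A random coloring $\chi:[p]\to[q]$ is injective on a given set of at most $s$ elements with probability greater than $1/2$. By the union bound there is a list of $O(s\log p)$ colorings such that every such set is colored injectively by one of them.

The relaxation imposes $B\succeq\beta\beta^\top$. For each $\chi$ in the list it has a vector $\zeta^\chi\in\mathbb R^q_+$ with $\zeta^\chi([q])\le k$, and it imposes

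$$\begin{pmatrix}\zeta^\chi(I)&\beta_A^\top\\ \beta_A&B_A\end{pmatrix}\succeq0,\qquad A=\chi^{-1}(I),\qquad I\subseteq[q],\ |I|\le r.\tag{10}$$

For a $k$-sparse $\beta$ and $B=\beta\beta^\top$, these constraints hold when $\zeta^\chi$ indicates the colors of the support.

If $k<r$, we replace (10) by a smaller system. For each $\chi$ we require the matrix in (2c) to be a sum of matrices $Z^K\succeq0$, one for each $k$-set $K\subseteq[q]$, supported on $\{0\}\cup\chi^{-1}(K)$. This is valid as well. It implies (10) with $\zeta^\chi_i=\sum_{K\ni i}Z^K_{00}$, as one sees by summing over the sets $K$ that meet $I$.

In both cases the size is $O\big((q+1)^{\min\{k,r\}}s\,p^2\log p\big)$, as claimed.

Now let $(\beta,B)$ be feasible for $R$. For $1\le|T|\le r$, let $w_T\in[0,1]$ be the least $w\ge0$ with $wB_T\succeq\beta_T\beta_T^\top$. By (10), $w_T\le\zeta^\chi(\chi(T))$ for each $\chi$. Consider the linear program

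$$\max\Big\{\sum_Tw_Tu_T:\ u\ge0,\ \ \sum_{T\ni j}u_T\le1\ \ (j\in[p]),\ \ \sum_Tu_T\le k+1\Big\}.$$

At an optimal vertex, at most $r(k+1)$ of the constraints indexed by $j$ are tight. So at most $r(k+1)+1$ variables are positive, and their sets cover at most $s$ elements. Let $\chi$ be injective on these elements. Then

$$\sum_Tw_Tu_T\le\sum_Tu_T\sum_{j\in T}\zeta^\chi_{\chi(j)}\le\zeta^\chi([q])\le k .$$

By duality there are $\bar z\in\mathbb R^p_+$ and $\kappa\ge0$ with
$$\bar z(T)+\kappa\ge w_T\ \text{ for all }T,\qquad\bar z([p])+(k+1)\kappa\le k.$$
In particular $\kappa<1$. Define

$$z=\frac{\bar z+(\kappa/p)e}{1-\kappa},\qquad B'=\beta\beta^\top+p\,(B-\beta\beta^\top).$$

Then $z([p])\le k$ and $B'\succeq\beta\beta^\top$. We check (2b) for $(z,\beta,B')$. It is immediate if $z(T)\ge1$, and also if $w_T=0$, since then $\beta_T=0$. Otherwise put $\tau=z(T)<1$. We have
$$w_T\le p(1-\kappa)\tau,\qquad(1-\kappa)(1-\tau)\le1-w_T,$$
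and hence $w_T(1-\tau)\le p\tau(1-w_T)$. The definition of $w_T$ now gives

$$\tau\,(B'_T-\beta_T\beta_T^\top)=p\tau\,(B_T-\beta_T\beta_T^\top)\succeq\frac{p\tau(1-w_T)}{w_T}\,\beta_T\beta_T^\top\succeq(1-\tau)\,\beta_T\beta_T^\top ,$$

which is (2b). Truncating the entries of $z$ at one preserves these constraints, so we obtain a feasible point of $\mathtt{sdp}_r$. Its objective value is
$$\|y-X\beta\|^2+p\,\langle X^\top X,B-\beta\beta^\top\rangle\le p\,L_{X,y}(\beta,B).\qquad∎$$

## 6. Conclusions

No level of the rank-one hierarchy is implied by a relaxation that is smaller by more than a fixed polynomial factor. Approximating the last level within any finite ratio costs essentially as much as enumerating the supports.

The results have three limitations.

- They concern systems that do not depend on the data. They do not cover the hull descriptions of [21] or the relaxation $\mathtt{sdp}_{\mathtt{LB}}$ of [2].
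- The hard instances are singular or ill conditioned. We prove nothing for standardized data with a fixed positive ridge term.
- The bounds are sharp for the number of matrix entries. For the total order $\sum_bN_b$, the measure used in [14–17], they give only the square root of the stated values.

When $k+r$ is much smaller than $p$, a gap remains between Theorems 1 and 3. In that range we also do not know whether attaining the full bound $\nu_r$ requires size $p^{\Omega(\min\{k,r\})}$.
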